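# Exact Finite-Time Relaxation of an Electromechanical Energy Harvester by Switching Its Load

Claude

*Autonomous unpublished manuscript*

## Abstract

Protocols that steer a stochastic system to a stationary state are usually designed for a known initial distribution. We ask when the load resistance of a linear energy harvester, varied without any measurement, can remove all dependence on the initial condition in a finite time. The resistance is nonnegative, and ideal instantaneous openings of the circuit are allowed. We give a necessary and sufficient condition for all values of the model parameters. When it holds, a single protocol brings every initial distribution exactly to the stationary state of a prescribed load, for all but finitely many loads. When it fails, the relaxation rate is bounded uniformly over all protocols. For strong coupling and small losses we determine the minimal duration. We then treat systems of any dimension. A lossless harmonic network with no dark mode, no zero mode and two incommensurate frequencies can be brought exactly to rest, from every initial state, by stopping one of its masses at finitely many preassigned times. This property survives small losses, but it can fail for commensurate frequencies.

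## 1 Introduction

A linear system with fixed parameters approaches its stationary state only asymptotically. Time-dependent driving can replace this relaxation with a transition of finite duration, as has been shown for trapped Brownian particles [1], stochastic oscillators [2] and many other systems [3]. These protocols connect two assigned distributions. If the initial one is different from what was assumed, the target is in general missed.

Lucente, Manacorda, Plati, Sarracino and Baldovin [4] studied such a steering problem for an electromagnetic energy harvester [5]. Their control is the load resistance, which enters the drift matrix through a term of rank one. Their protocols start and end in a known stationary state, and they contain impulses that suddenly reduce the current. An impulse of infinite amplitude sets the current to zero. This operation, which we call a *cut*, is the magnetic counterpart of the charge extraction used in piezoelectric circuits [6].

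A cut makes one coordinate forget its initial value. Here we ask whether a preassigned sequence of manipulations of the load can do the same for all coordinates, including those on which the resistor does not act. The harvester could then be returned to its working state after an unknown shock. In the absence of noise and losses, the whole energy of the shock would reach the load in a finite time.

Two lines of work come closest to this question. Artstein and Weiss [7], in a setting related to Brockett's stabilization problem [8], showed that a controllable and observable system with one input and one output can be driven to zero by time-varying feedback of its sampled output. Recent constructions use delayed outputs [9]. These controllers store past measurements and may supply energy, which a resistor cannot do. For monitored quantum walks, Liu, Kessler and Barkai [10] showed that equally spaced projections annihilate every state in finitely many steps only for a finely tuned spectrum, with equally spaced phases and equal weights.

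In contrast to these works, we use dissipation alone and obtain exact erasure on open sets of systems in any dimension. For the harvester we find precisely when erasure is possible and, for strong coupling and small losses, how long it takes.

Section 2 defines the model and the protocols. Section 3 treats systems of arbitrary dimension. Section 4 contains the results for the harvester, and Sec. 5 discusses their limits. Three technical arguments are given in the appendices.

## 2 Harvester dynamics and protocols

In the dimensionless units of [4], the position $x$, the velocity $v$ and the current $I$ obey

$$
\dot x=v,\qquad \dot v=-\alpha x-\beta v-I+\xi,\qquad \dot I=v-(\zeta+u)I. \tag{1}
$$

Here $\xi$ is a white noise, $\alpha$ is the stiffness, $\beta\ge0$ the friction, $\zeta\ge0$ the coil resistance and $u(t)\ge0$ the load. We take $\alpha>0$ until Sec. 4.4. Model (1) belongs to the class

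$$
\dot X=-(A_0+uE)X+B\xi,\qquad E=ee^T,\qquad X\in\mathbb R^n,\quad n\ge2, \tag{2}
$$

where $e$ is a unit vector. For the harvester,

$$
A_0=\begin{pmatrix}0&-1&0\\ \alpha&\beta&1\\ 0&-1&\zeta\end{pmatrix},\qquad e=\begin{pmatrix}0\\0\\1\end{pmatrix}.
$$

A *protocol* is a finite deterministic sequence of steps of two kinds:

- a time interval on which $u\ge0$ is bounded and measurable;
- an instantaneous *pulse* $X\mapsto(\mathbb 1-pE)X$, with $0\le p\le1$.

The impulse $u_0\delta(t)$ of [4] is the pulse with $p=1-\exp(-u_0)$. A *cut* is the pulse with $p=1$, that is, the projection $P=\mathbb 1-E$ onto $V=e^\perp$. A *cut protocol* consists only of cuts and of intervals with $u=0$.

At the end of a protocol of duration $T$ one has

$$
X(T)=\Phi X(0)+\eta,
$$

where $\Phi$ is the propagator and $\eta$ is a centered Gaussian vector independent of $X(0)$. The final distribution is the same for all initial conditions if and only if $\Phi=0$. We define the *memory* of the system as

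$$
m=\min_{\text{protocols}}\operatorname{rank}\Phi\ \le\ n-1,
$$

and call the system *erasable* if $m=0$.

Exact erasure requires cuts, since all other steps are invertible. It also has a meaning for finite resistances. An interval of length $U^{-1/2}$ with $u=U$ has a propagator that tends to $P$ as $U\to\infty$. If we make this replacement in an erasing protocol and repeat the result periodically, we obtain arbitrarily large relaxation rates.

We will use the notation

$$
C=PA_0|_V,\qquad G(t)=P\exp(-A_0t)|_V,\qquad w(t)=\exp(A_0t)\,e .
$$

The map $G(t)$ is the evolution between two cuts. Frequent cuts reproduce the open-circuit dynamics, since $G(t/N)^N\to\exp(-Ct)$. By Cramer's rule,

$$
d(t):=\det G(t)=\exp(-t\operatorname{tr}A_0)\;e\cdot w(t). \tag{3}
$$

We denote by $\tau\in(0,\infty]$ the first positive zero of $d$, with $\tau=\infty$ if there is none.

## 3 Erasing the initial condition

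### 3.1 Reduction to cuts

Given a protocol, we build a random cut protocol of the same duration. We place cuts at the points of a Poisson process of intensity $u(t)$. Independently, we replace each pulse by a cut with probability $p$ and omit it otherwise. Let $\tilde\Phi$ be the resulting propagator, and let $\Lambda^r\Phi$ denote the matrix of minors of order $r$ of $\Phi$.

**Lemma 1.** *For every $r$, $\ \Lambda^r\Phi=\mathbb E\,[\Lambda^r\tilde\Phi]$.*

*Proof.* In an orthonormal basis containing $e$, the matrix $\Lambda^r(\mathbb 1-pE)$ is diagonal, with entries $1$ and $1-p$. Hence

$$
\Lambda^r(\mathbb 1-pE)=(1-p)\mathbb 1+p\,\Lambda^rP,
$$

which is the claim for a pulse. The same identity shows that on a time interval $Y=\Lambda^r\Phi$ satisfies

$$
\dot Y=[\mathcal A+u(t)(\Lambda^rP-\mathbb 1)]Y,
$$

where $\mathcal A$ is the generator of $\Lambda^r\exp(-A_0t)$. This is also the equation for the mean of a process that flows with $\mathcal A$ and is multiplied by $\Lambda^rP$ at rate $u(t)$. Different steps are independent and $\Lambda^r$ is multiplicative, so the claim follows. ∎

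We can now show that a nonzero memory forces a certain determinant to be positive.

**Proposition 2.** *The minimal rank $m$ is attained by a cut protocol. If $m\ge1$, there are an $n\times m$ matrix $W$ with orthonormal columns in $V$, and an $m\times n$ matrix $L$ with orthonormal rows in $V$, such that*

$$
\det(L\Phi W)>0\qquad\text{for every protocol.} \tag{4}
$$

*Proof.* Let $r$ be the least rank among cut protocols, attained by $\Phi_*$. If $r=0$ there is nothing to prove. Otherwise, adding a cut at each end, we may assume $\Phi_*=P\Phi_*P$. The singular value decomposition gives $\Phi_*=WDL$, with $D$ invertible of size $r$ and with $W,L$ orthonormal as stated.

Let $\Phi$ come from a cut protocol. Then $\Phi_*\Phi\Phi_*=WD(L\Phi W)DL$ has rank at least $r$, so $\det(L\Phi W)\ne0$. Shrinking all the intervals of the protocol continuously to zero, we find that this determinant has the sign of $\det(LW)$. We make that sign positive by reversing a row of $L$ if necessary.

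By the Cauchy–Binet formula, $\det(L\Phi W)$ is linear in $\Lambda^r\Phi$. Lemma 1 therefore extends (4) to all protocols. In particular, all of them have rank at least $r$, and $m=r$. ∎

### 3.2 A necessary condition and a speed limit

A cut lowers the rank of the accumulated propagator exactly when $e$ belongs to its range, and then lowers it by one. An erasing protocol thus contains $n$ rank-lowering cuts.

**Proposition 3.** *One has $m\le n-2$ if and only if $\tau<\infty$. Every erasing protocol lasts at least $(n-1)\tau$.*

*Proof.* Let $t_0,\dots,t_k$ be the lengths of the intervals into which the random cuts divide $[0,T]$. Lemma 1 with $r=n-1$ gives

$$
\det(P\Phi|_V)=\mathbb E\,[d(t_0)\cdots d(t_k)], \tag{5}
$$

which is positive for $T<\tau$. Hence $m=n-1$ if $\tau=\infty$. If $\tau<\infty$, the propagator $P\exp(-A_0\tau)P$ has rank at most $n-2$.

Between two consecutive rank-lowering cuts, a vector of $V$ is carried to $e$. The determinant (5) vanishes for this part of the protocol, which therefore lasts at least $\tau$. ∎

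The time bound is sharp in every dimension. Take $A_0$ antisymmetric, with eigenvalues $i[j-(n+1)/2]$ for $j=1,\dots,n$, and let $e$ have equal weight on all eigenvectors. Up to a shift, this is the spectrum of [10]. Then $d(t)=\sin(nt/2)/[n\sin(t/2)]$ and $\tau=2\pi/n$. The vectors $w(0),w(\tau),\dots,w((n-1)\tau)$ are orthonormal, and $n$ cuts spaced by $\tau$ remove them one after another.

### 3.3 Can the whole memory be erased?

We say that there are *no dark modes* if $e$ is a cyclic vector for both $A_0$ and $A_0^T$. This is necessary for erasure. Otherwise $V$ contains a nonzero subspace invariant under $A_0$ or $A_0^T$, on which every $\Phi$, respectively every $\Phi^T$, is invertible. The harvester with $\alpha>0$ has no dark modes.

**Lemma 4.** *If there are no dark modes, the set of propagators has nonempty interior in $\mathbb R^{n\times n}$.*

*Proof.* Write $A_0=aE+be^T+ec^T+C$, with $b,c\in V$ and $Ce=0$. The hypothesis implies that $b$ is cyclic for $C$, and $c$ for $C^T$, on $V$. We have

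$$
[E,A_0]=ec^T-be^T,\qquad [E,[E,A_0]]=ec^T+be^T .
$$

The Lie algebra generated by $A_0$ and $E$ therefore contains $be^T$, $ec^T$ and $C$. Repeated brackets with $C$ give $ye^T$ and $ez^T$ for all $y,z\in V$. Since $[ye^T,ez^T]=yz^T-(y\cdot z)E$, the algebra contains all matrices.

Krener's theorem [11] states that if a family of smooth vector fields and their iterated brackets span the tangent space at a point, then the set reachable from that point by forward flows has nonempty interior. We apply it at the identity to the fields $\Phi\mapsto-A_0\Phi$ and $\Phi\mapsto-(A_0+E)\Phi$. ∎

This leads to a criterion that involves only the spectra at constant load. Its proof uses invariant cones in exterior powers, a tool from the theory of matrix semigroups [12, 13]. Set $A(u)=A_0+uE$ and $A(\infty)=C$. By *$r$ slowest eigenvalues* of a matrix we mean any $r$ of its eigenvalues, counted with multiplicity, whose sum has the least possible real part.

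**Theorem 5.** *Suppose that there are no dark modes and that $m\ge1$. Then, for every $u\in[0,\infty]$, some choice of $m$ slowest eigenvalues of $A(u)$ has a real sum.*

*Proof.* Let $\mathcal K\subset\Lambda^m\mathbb R^n$ be the closed convex cone generated by the vectors $\Lambda^m(\Phi W)$. It is invariant under every $\Lambda^m\Phi$. By (4), it is nonzero and the nonzero functional $\Lambda^mL$ is nonnegative on it.

The subspaces $\mathcal K-\mathcal K$ and $\mathcal K\cap(-\mathcal K)$ are invariant too. Invariance of a subspace is a polynomial condition on $\Phi$, so by Lemma 4 it holds for all matrices. The representation $\Lambda^m\mathbb R^n$ of $GL_n(\mathbb R)$ is irreducible. Hence the first subspace is the whole space, and the second, which lies in the kernel of $\Lambda^mL$, is zero.

A linear map that preserves a closed, pointed, convex cone with nonempty interior has its spectral radius as an eigenvalue [14]. This applies to $\Lambda^m\exp(-A(u)t)$ for finite $u$. It also applies to $\Lambda^m(\exp(-Ct)P)$, because $\exp(-Ct)P$ is a limit of propagators. In both cases the eigenvalues of largest modulus are $\exp(-ts)$, where $s$ is a sum of $m$ slowest eigenvalues. For small $t>0$, such a number is positive only if $s$ is real. ∎

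For example, suppose that $A_0$ and $C$ have the following spectra:

- each matrix has simple nonreal conjugate pairs, with different real parts for different pairs;
- the matrix of odd size has one further eigenvalue, which is real and strictly its slowest.

The matrix of even size then excludes every odd value of $m$, and the other excludes every positive even value. *In the absence of dark modes, every such system is erasable.* These conditions are open, and they do not require the losses to be small.

### 3.4 Weakly damped networks

In coordinates in which the energy is $|X|^2/2$, a lossless network has an antisymmetric drift matrix. All its eigenvalues have the same real part, and Theorem 5 excludes no even value of $m$. The answer now depends on the arithmetic of the frequencies.

**Theorem 6.** *Let $A_*$ be antisymmetric, with no dark modes and with two nonzero frequencies whose ratio is irrational. For all $A_0$ in a neighborhood of $A_*$, the system is erasable if and only if $\tau<\infty$. If $A_*$ is also invertible, every $A_0$ sufficiently close to $A_*$ is erasable.*

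*Proof.* Let $\mathcal S$ be the semigroup of the maps $P\Phi|_V$ for the system $A_*$. By Lemma 4 it contains a nonempty open set $\mathcal O$ of linear maps of $V$. We show in Appendix A that its closure $\overline{\mathcal S}$ contains a group $\mathcal G$ of rotations acting transitively on the unit sphere of $V$.

Suppose that a sequence of matrices converging to $A_*$ has a fixed memory $r$ with $1\le r\le n-2$. Along a subsequence, the corresponding matrices of Proposition 2 converge to limits $L$ and $W$, still orthonormal. The propagator of a fixed protocol is continuous in $A_0$, so

$$
\det(LgW)\ge0\qquad\text{for all }g\in\overline{\mathcal S}. \tag{6}
$$

Fix $g_0\in\mathcal O$. Since $r<\dim V$, the map $Lg_0$ has a nonzero kernel. Choose $R\in\mathcal G$ that sends the first column of $W$ into this kernel, so that $Lg_0RW$ is singular.

The linear map $g\mapsto LgRW$ is onto the $r\times r$ matrices, and is therefore open. Every neighborhood of a singular matrix contains a matrix of negative determinant. Thus $\det(LgRW)<0$ for some $g\in\mathcal O$, which contradicts (6).

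It follows that $m\in\{0,n-1\}$ near $A_*$, and Proposition 3 gives the first claim. If $A_*$ is invertible, its function $d$ is a nonzero sum of cosines with zero mean, so it takes a negative value. This persists under small perturbations. ∎

Consider a chain of $N\ge2$ unit masses and unit springs with fixed ends, and let $e$ select the velocity of the first mass. The frequencies $\omega_j=2\sin[j\pi/(2N+2)]$ are distinct and nonzero, and every mode moves that mass. The ratio $\omega_2/\omega_1=2\cos[\pi/(2N+2)]$ is an algebraic integer strictly between 1 and 2, hence irrational. By Theorem 6 and Proposition 2, *one finite schedule of instantaneous stops of the first mass brings the noiseless chain to rest from every initial state.*

At the same instants one may instead redraw that velocity from the Maxwell distribution, as in the Andersen thermostat [15]. The propagator is still zero, and the Gibbs distribution is invariant. Hence every initial state is mapped exactly to thermal equilibrium.

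Theorem 6 also applies to quantum walks with real hopping amplitudes on a bipartite graph and no on-site energies. Multiplying the amplitudes on one sublattice by $i$ makes the generator real and antisymmetric, and a failed detection at a site is a cut. Under the hypotheses of the theorem, with $\tau<\infty$, finitely many suitably timed measurements detect every initial state with certainty. The fine tuning needed in [10] disappears once the measurement times are free.

The irrationality assumption cannot be dropped. Appendix B gives an invertible antisymmetric matrix with frequencies 1 and 3, without dark modes, for which $m=2$.

## 4 Results for the harvester

We return to model (1). From now on $\mu=\sqrt\alpha$, $\Omega=\sqrt{1+\alpha}$ and $q=\mu x$. By (3), $\tau$ is the first positive zero of the component $w_I(t)$, whose Laplace transform is

$$
\frac{s^2-\beta s+\alpha}{(s^2-\beta s+\alpha)(s-\zeta)+s}. \tag{7}
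$$

### 4.1 The three regimes

**Theorem 7.** *For $\alpha>0$ and $\beta,\zeta\ge0$, the memory of the harvester is*

$$
m=\begin{cases}
2&\text{if }\tau=\infty,\\
1&\text{if }\tau<\infty\text{ and }\beta^2\ge4\alpha,\\
0&\text{if }\tau<\infty\text{ and }\beta^2<4\alpha .
\end{cases}
$$

*If $m\ge1$, there are constants $c,\Gamma>0$ such that $\|\Phi\|\ge c\exp(-\Gamma T)$ for every protocol of any duration $T$.*

*Proof.* **The case $\tau=\infty$.** Proposition 3 gives $m=2$. The function $d$ is a positive solution of a third-order linear equation with constant coefficients. If its exponents are real, it is asymptotic to a positive multiple of $t^j\exp(-\lambda t)$. Otherwise

$$
d=a_1\exp(-\lambda t)+a_2\exp(-\lambda't)\cos(\omega t+\psi).
$$

Positivity then forces $a_1>0$, together with one of three alternatives: $a_2=0$, or $\lambda<\lambda'$, or $\lambda=\lambda'$ and $a_1>|a_2|$. Since $d(0)=1$, in all cases $d(t)\ge\exp(-2\Gamma t)$ for some $\Gamma$. Equation (5) gives the bound on $\|\Phi\|$.

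**The case $\beta^2\ge4\alpha$.** For the lower bound we may take $\zeta=0$, because a coil resistance can be included in $u$. Appendix C shows that, in the coordinates $q\pm v$, the matrix $G(t)$ has nonnegative entries and diagonal entries at least $\exp(-\Gamma t)$. A product of such matrices of total duration $T$ has diagonal entries at least $\exp(-\Gamma T)$. By Lemma 1 with $r=1$, the same is true of $P\Phi|_V$ for every protocol. This proves the bound, and $m\ge1$. If the original system has $\tau<\infty$, Proposition 3 gives $m=1$.

**The case $\tau<\infty$, $\beta^2<4\alpha$.** The map $G(\tau)$ has rank one, with kernel spanned by $w(\tau)$. Let $Z$ span its range. Since $C$ has nonreal eigenvalues, $\det[\exp(-Cs)Z,\,w(\tau)]$ is a nonzero sinusoid in $s$ multiplied by an exponential. Let $s_*\ge0$ be its first zero.

If $s_*=0$, then $G(\tau)^2=0$. Otherwise the function changes sign at $s_*$. For large $N$, the function $\det[G(s/N)^NZ,\,w(\tau)]$ therefore has a zero $s_N$, with $s_N\to s_*$. Then

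$$
G(\tau)\,G(s_N/N)^N\,G(\tau)=0, \tag{8}
$$

which defines an erasing cut protocol. ∎

The criterion is easy to evaluate in several cases.

*No losses.* For $\beta=\zeta=0$,

$$
w_q=-\frac{\mu(1-\cos\Omega t)}{\Omega^2},\qquad w_v=\frac{\sin\Omega t}{\Omega},\qquad w_I=\frac{\alpha+\cos\Omega t}{\Omega^2}. \tag{9}
$$

The harvester is erasable if and only if $\alpha\le1$. In the physical units of [4] this reads $\theta^2\ge k_sL_C$, where $\theta$ is the electromechanical coupling, $k_s$ the spring constant and $L_C$ the inductance.

*Small coil resistance.* If $0<\beta<2\mu$ and $\zeta\le\beta/2$, the harvester is erasable, however large $\alpha$ is. Indeed, the denominator of (7) is the characteristic polynomial of $A_0$. Its real roots lie in $[0,\zeta]$, and equal $\zeta$ only if $\zeta=0$. They are thus smaller than the mean $(\beta+\zeta)/3$ of the three roots. So there is one real root and a faster nonreal pair. Theorem 5 excludes $m=2$, and Theorem 7 gives $m=0$.

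*Large coil resistance.* If $\zeta\ge\beta+2$, then $m=2$. Indeed, $Q=w_I^2-w_q^2-w_v^2$ satisfies

$$
\tfrac12\dot Q=\zeta w_I^2-2w_vw_I-\beta w_v^2\ge(\beta+1)(w_I^2-w_v^2)\ge(\beta+1)Q .
$$

Since $Q(0)=1$, the function $w_I$ never vanishes. This applies to the device tabulated in [4], which has $\beta\simeq0.097$ and $\zeta\simeq4.74$.

### 4.2 The fastest protocol

As $N\to\infty$, protocol (8) becomes a sequence of three strokes between an initial and a final cut. The circuit is shorted for a time $\tau$, opened for a time $s_*$, and shorted again for a time $\tau$. For strong coupling and small losses, no protocol is faster.

**Theorem 8.** *Let $0<\alpha<1/2$ and let $\beta,\zeta\ge0$ be sufficiently small, depending on $\alpha$; or let $\alpha=1/2$ and $\beta=\zeta=0$. The infimum of the durations of erasing protocols is*

$$
T^*=2\tau+\int_{\varphi_0}^{\pi/2-\varphi_0}\frac{\mathrm d\varphi}{\mu-\beta\sin\varphi\cos\varphi},\qquad \varphi_0=\arctan\frac{|w_q(\tau)|}{w_v(\tau)} .
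$$

*In particular, for $\beta=\zeta=0$ and $0<\alpha\le1/2$,*

$$
T^*=\frac{2\arccos(-\alpha)}{\sqrt{1+\alpha}}+\frac{\arcsin(1-2\alpha)}{\sqrt\alpha}.
$$

*Proof.* We use the coordinates $Z=(q,v,I)$. Without losses, (9) gives $-w_q/w_v=(\mu/\Omega)\tan(\Omega t/2)$. This function has positive derivative on $[0,\tau]$, and $\varphi_0=\arcsin\mu\le\pi/4$. The zero $\tau$ is simple, and $w_q/t$ and $w_v/t$ are smooth in $(t,\beta,\zeta)$. Under our hypotheses we therefore have $\beta\le\mu$, $\varphi_0\le\pi/4$ and

$$
|w_q(t)|\le w_v(t)\tan\varphi_0\qquad(0\le t\le\tau). \tag{10}
$$

For $Z\ne0$, define $\varphi(Z)\in[0,\pi/2]$ by $\sin\varphi=|q|/|Z|$. Set

$$
\nu(\varphi)=\mu-\beta\sin\varphi\cos\varphi,\qquad F(\varphi)=\int_{\varphi_0}^{\varphi}\frac{\mathrm d\varphi'}{\nu(\varphi')}.
$$

*Step 1. If a protocol shorter than $\tau$ maps $Z$ to a nonzero multiple of $e$, then $\varphi(Z)\le\varphi_0$.*

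By (5), such a protocol contains no cut. Hence $\Phi$ is invertible and $Z$ is parallel to $\operatorname{adj}(\Phi)e$. Since $\operatorname{adj}P=E$, Lemma 1 with $r=2$ gives

$$
\operatorname{adj}(\Phi)\,e=\mathbb E\,[\exp(-t_0\operatorname{tr}A_0)\,d(t_1)\cdots d(t_k)\;w(t_0)].
$$

All scalar factors are positive. This vector thus lies in the convex wedge defined by (10), and the claim follows.

*Step 2. If $0\ne Z\in V$ and $P\Phi Z=0$, the protocol lasts at least $\tau+F(\varphi(Z))$.*

Truncate the protocol at a moment $t$ when the image of $Z$ is a nonzero multiple of $e$. By (5), $t\ge\tau$. Up to that moment, pulses do not decrease $\varphi$. Between pulses $\varphi$ is Lipschitz. Where $0<\varphi<\pi/2$, put $h=-\operatorname{sign}(q)\,v/\sqrt{v^2+I^2}$. The noiseless dynamics gives

$$
\dot\varphi=-\mu h+\sin\varphi\cos\varphi\,[\beta h^2+(\zeta+u)(1-h^2)]\ \ge\ -\nu(\varphi). \tag{11}
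$$

The inequality holds because, for $\beta\le\mu$, the function $-\mu h+\beta h^2\sin\varphi\cos\varphi$ decreases on $[-1,1]$. Thus $F(\varphi)$ decreases at a rate of at most one. By Step 1 it is nonpositive at all times after $t-\tau$. Hence $F(\varphi(Z))\le t-\tau$.

*Step 3. Lower bound.*

An erasing protocol has three rank-lowering cuts. Let $\Psi_1$ and $\Psi_2$ be the propagators of the two parts between them. Let $Z$ span the range of $P\Psi_1|_V$, and let $Z'\in V$ be nonzero and orthogonal to $Z$. Then

$$
P\Psi_2Z=0,\qquad P\Psi_1^TZ'=0 .
$$

With $S=\operatorname{diag}(1,-1,1)$ we have $A(u)^T=SA(u)S$. So $S\Psi_1^TS$ is the propagator of the first part run in reverse order. We apply Step 2 to $Z$ and to $SZ'$, and note that $\varphi(SZ')=\pi/2-\varphi(Z)$. This gives

$$
T\ge2\tau+F(\varphi(Z))+F(\pi/2-\varphi(Z))=T^*,
$$

where the equality follows from the symmetry of $\nu$ about $\pi/4$.

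*Step 4. Upper bound.*

Write $z(\varphi)=(\sin\varphi,-\cos\varphi,0)$. The kernel of $G(\tau)$ is spanned by $z(\varphi_0)$. Since $G^T=SGS$, its range is spanned by $z(\pi/2-\varphi_0)$. The open-circuit flow moves the direction $z(\varphi)$ according to $\dot\varphi=-\nu(\varphi)$. Hence $s_*=T^*-2\tau$, and the durations of the protocols (8) tend to $T^*$. ∎

### 4.3 Reaching the stationary state

After erasure the state is a known Gaussian, which can be steered further.

**Theorem 9.** *Suppose that $\alpha>0$ and that the harvester is erasable. For all but finitely many $u_s>0$, there is a protocol that maps every initial distribution exactly to the stationary distribution at load $u_s$.*

Erasability is clearly necessary for this conclusion.

*Proof.* Put $\varepsilon=\zeta+u_s$ and $A=A(u_s)$. By the Routh–Hurwitz criterion, the eigenvalues of $A$ have positive real parts. We first erase the initial condition, and then wait at load $u_s$ until the covariance is close to its stationary value $\Sigma_s$. The distribution remains a centered Gaussian.

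To finish we use the linear test [16, Theorem 3.8]. If the linearization of a smooth control system at an equilibrium satisfies Kalman's rank condition, then all nearby states can be steered to the equilibrium in finite time by small changes of the control. Here the linearization is

$$
\delta\dot\Sigma=-A\,\delta\Sigma-\delta\Sigma\,A^T-\delta u\,(E\Sigma_s+\Sigma_sE),\qquad \Sigma_se=\langle I^2\rangle\,(1,\varepsilon,1)^T .
$$

After removal of the positive factor $\langle I^2\rangle$, the Kalman determinant is a polynomial in $\varepsilon$. It suffices to show that it is nonzero for large $\varepsilon$.

Let $\ell_j$ be the left eigenvector of $A$ with eigenvalue $\lambda_j$, normalized by $\ell_je=1$. The eigenvalue equations give

$$
p_j:=\ell_j(1,\varepsilon,1)^T=(\lambda_j-\varepsilon)(\beta+\varepsilon-\lambda_j).
$$

In the coordinates $\ell_i\,\delta\Sigma\,\ell_j^T$ with $i\le j$, the system is diagonal. Its rates are $\lambda_i+\lambda_j$, and its input coefficients are proportional to $p_i+p_j$.

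As $\varepsilon\to\infty$, $\lambda_1$ and $\lambda_2$ tend to the nonreal roots of $\lambda^2-\beta\lambda+\alpha$, while $\lambda_3=\varepsilon+o(1)$. The six rates are then distinct. Moreover $p_1,p_2\sim-\varepsilon^2$, whereas $p_3=(\lambda_3-\varepsilon)(\lambda_1+\lambda_2)$ is bounded. It is also nonzero, since $\det(\varepsilon\mathbb 1-A)=\varepsilon$ and $\operatorname{Re}\lambda_1>0$. All six coefficients are nonzero, so the rank condition holds. ∎

### 4.4 An example: the harvester without spring

For $\alpha=0$ one discards the position, as in [4], and $n=2$. Writing $\omega^2=1-(\zeta-\beta)^2/4$, we have

$$
d(t)=\exp[-(\beta+\zeta)t/2]\left(\cos\omega t+\frac{\zeta-\beta}{2}\,\frac{\sin\omega t}{\omega}\right),
$$

with the usual continuation for $\omega^2\le0$. This function has a positive zero exactly when $\zeta<\beta+2$. By Proposition 3, this is the condition for erasure. The minimal duration is $\tau$, attained by two cuts.

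The Kalman determinant of the three covariance equations is proportional to $(1+\beta\varepsilon)[\varepsilon(\varepsilon-\beta)-2]$. The conclusion of Theorem 9 therefore holds whenever $\zeta<\beta+2$ and $\varepsilon(\varepsilon-\beta)\ne2$.

For the values $\beta=1$ and $\zeta=2$ used in [4], we find $\tau=4\pi/(3\sqrt3)\simeq2.42$. The best constant load is $u^*=3$, so that $\varepsilon=5$. Its stationary state can be reached exactly from every initial distribution by one protocol.

## 5 Discussion

The load resistance acts only on the current, and it can only remove energy. It nevertheless erases the whole initial condition of the three-variable harvester when two conditions hold: the open-circuit oscillator is underdamped, and the response (7) has a positive zero. If either fails, no protocol relaxes all initial states faster than a fixed exponential rate. Intermediate values of the resistance never lower the attainable rank.

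Exact erasure relies on ideal cuts. With finite resistances it becomes arbitrarily fast exponential relaxation. Theorems 5 and 6 give no upper bound on the duration or on the number of cuts, and it would be interesting to know how these grow with the length of a chain. We have not determined the minimal duration for $\alpha>0$ outside the range of Theorem 8, nor classified the lossless networks with commensurate frequencies.

## Appendix A Rotations generated by cuts

We construct the group used in Theorem 6. The idea that commuting generators cease to commute after a projection comes from work on quantum Zeno dynamics [17].

The closure of $\{\exp(-A_*t):t\ge0\}$ is a closed subsemigroup of $SO(n)$, hence a group. It is a torus, and its dimension is at least two because the flow is not periodic. Let $\mathfrak t$ be its Lie algebra. For $K\in\mathfrak t$, put $K_V=PK|_V$. Then

$$
\exp K_V=\lim_{N\to\infty}\big(P\exp(K/N)|_V\big)^N\in\overline{\mathcal S}.
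$$

Let $\mathcal G\subset\overline{\mathcal S}$ be the closed subgroup of $SO(V)$ generated by these maps, and let $\mathfrak g$ be its Lie algebra.

Choose $K\in\mathfrak t$ linearly independent of $A_*$. The vectors $b=A_*e$ and $b'=Ke$ lie in $V$. They are independent, because a matrix that commutes with $A_*$ and annihilates its cyclic vector must vanish. Using $[A_*,K]=0$, we find

$$
J:=[C,K_V]=bb'^T-b'b^T\in\mathfrak g .
$$

Thus $J_s=\exp(Cs)J\exp(-Cs)\in\mathfrak g$ generates the rotations of the plane $\Pi_s=\exp(Cs)\operatorname{span}(b,b')$. Since $b$ is cyclic for $C$, these planes span $V$ as $s$ ranges over any open interval.

Suppose that the orbit of a unit vector $z$ is not open in the sphere. Then some nonzero $y\in V$ is orthogonal to both $z$ and $\mathfrak gz$. With $Y=\operatorname{span}(y,z)$, antisymmetry gives

$$
y_1^TJ'y_2=0\qquad\text{for all }y_1,y_2\in Y,\ J'\in\mathfrak g. \tag{12}
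$$

For $J'=J_s$, this says that the projections of $y$ and $z$ onto $\Pi_s$ are linearly dependent. So $Y$ contains a nonzero vector $y_s$ orthogonal to $\Pi_s$.

Choose $s_0$ such that $Y$ is not orthogonal to $\Pi_{s_0}$. For $s$ near $s_0$, no nonzero vector of $\Pi_s$ is orthogonal to $\Pi_{s_0}$. We claim that $y_{s_0}\perp\Pi_s$ for all these $s$.

The claim is clear if $y_s$ is parallel to $y_{s_0}$. Otherwise $y_s$ has a nonzero projection onto $\Pi_{s_0}$. Every rotation $R$ of that plane belongs to $\mathcal G$ and fixes $y_{s_0}$. Applying (12) to $R^TJ_sR$ and to $J_s$, we get

$$
(Ry_s-y_s)^TJ_sy_{s_0}=0 .
$$

The vectors $Ry_s-y_s$ span $\Pi_{s_0}$. Hence $J_sy_{s_0}$, which lies in $\Pi_s$, is orthogonal to $\Pi_{s_0}$ and must vanish. This proves the claim.

It follows that $y_{s_0}$ is orthogonal to all of $V$, a contradiction. Every orbit is therefore open. Since the sphere is connected, $\mathcal G$ is transitive.

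## Appendix B A resonant network that cannot be erased

Let $A_0$ generate rotations of two orthogonal planes of $\mathbb R^4$, with frequencies 1 and 3. Let $e=\cos\chi\,e_1+\sin\chi\,e_3$, where $e_1$ and $e_3$ are unit vectors of the respective planes. For $0<\chi<\pi/2$ there are no dark modes. Since $d(\pi/2)=0$, we have $m\le2$. We show that $m=2$ for small $\chi$.

The matrix $C$ is antisymmetric, nonzero and of size three, so its kernel is a line. Choose an orthonormal frame of $V$, smooth in $\chi$, whose first vector spans this line. Write $z=(z_1,z')\in\mathbb R\times\mathbb R^2$. The maps $\pm\exp(-Ct)$ preserve the set

$$
\mathcal C=\{z\neq0:\ |z_1|\le|z'|\}.
$$

Put $D_\chi(t)=\exp(Ct)G(t)$, defined for all real $t$. For every $\chi$ we have $D_\chi(0)=\mathbb 1$ and $\dot D_\chi(0)=0$. Moreover $D_0(t)=\operatorname{diag}(\cos t,1,1)$. By Taylor's formula there is a constant $c$ with

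$$
\|D_\chi(t)-D_0(t)\|\le c\chi t^2\qquad(|t|\le\pi/2).
$$

Let $|z_1|\le|z'|=1$. The first component of $D_\chi(t)z$ has modulus at most $\cos t+\sqrt2c\chi t^2$. The remaining part has norm at least $1-\sqrt2c\chi t^2$. Since $1-\cos t\ge4t^2/\pi^2$ on this interval, $D_\chi(t)$ preserves $\mathcal C$ for small $\chi$.

Finally, $G(t+\pi)=-G(t)$, so every $G(t)$ preserves $\mathcal C$. Every product of these maps is therefore injective on the plane $z_1=0$. Proposition 2 gives $m=2$.

## Appendix C The overdamped harvester

Let $\zeta=0$ and $\kappa=\beta/2\ge\mu$. After a cut, the short-circuit dynamics has $I=x-x(0)$. Let $f$ solve

$$
\ddot f+2\kappa\dot f+\Omega^2f=1,\qquad f(0)=\dot f(0)=0 .
$$

Then $x(t)=(1-\mu^2f)\,x(0)+\dot f\,v(0)$. In the coordinates $(q+v,\,q-v)$ this gives

$$
G(t)=\frac12\begin{pmatrix}\Delta&f+2(\kappa-\mu)\dot f\\ f+2(\kappa+\mu)\dot f&\Delta\end{pmatrix},\qquad \Delta=1-\mu^2f+\ddot f .
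$$

We prove that $\Delta>0$, and that $f+a\dot f\ge0$ for $0\le a\le4\kappa$.

**The case $\kappa\ge\Omega$.** Put $\omega'=\sqrt{\kappa^2-\Omega^2}<\kappa$. Then $\dot f=\exp(-\kappa t)\sinh(\omega't)/\omega'$, understood as a limit if $\omega'=0$. Hence $0\le\kappa\dot f<1/2$, and in particular $f+a\dot f\ge0$. Also

$$
\Omega^2\Delta=1+(1+2\mu^2)\exp(-\kappa t)\cosh\omega't-\kappa\dot f>0 .
$$

**The case $\kappa<\Omega$.** Put $\omega=\sqrt{\Omega^2-\kappa^2}\le1$, $s=\omega t$ and $\rho=\kappa/\omega\ge\mu$. Then $\dot f=\exp(-\rho s)\sin s/\omega$, and

$$
\Omega^2\Delta=1+\exp(-\rho s)\,[(1+2\mu^2)\cos s-\rho\sin s].
$$

We have $-\cos s\le\min(1,s^2/4)$ and $\sin s\le s$. For $s>0$ it follows that

$$
-(1+2\mu^2)\cos s+\rho\sin s\le1+\rho s+\tfrac12\rho^2s^2<\exp(\rho s),
$$

so $\Delta>0$.

For $s\le\pi$, both $f$ and $\dot f$ are nonnegative. For $s\ge\pi$ we write

$$
\Omega^2(f+a\dot f)=1-\exp(-\rho s)\left[\cos s+\rho\Big(1-\frac{a\Omega^2}{\kappa}\Big)\sin s\right].
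$$

The bracket is at most $1+\rho(3+4\mu^2)\le1+3\rho+4\rho^3$. This is smaller than $\exp(\pi\rho)$, because $\pi>3$ and $\pi^3/6>4$. Hence $f+a\dot f\ge0$.

In both cases $\Delta/2$ is smooth and positive, equals one at $t=0$, and tends to $1/(2\Omega^2)$ as $t\to\infty$. Therefore $\Delta(t)/2\ge\exp(-\Gamma t)$ for some $\Gamma$, as required in Theorem 7.
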